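\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}

\title{\bf A Riccati Criterion for Scalar Indefinite Linear-Quadratic Control of Backward Stochastic Differential Equations with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study an indefinite linear-quadratic problem for a backward stochastic differential equation whose controller sees only a noisy scalar measurement of the backward state. The problem is posed in the weak formulation with bounded controls. Terminal states depend on the hidden Brownian motion at finitely many dates, may depend on the whole observation path, and are bounded up to a linear term. In every dimension we prove that the observation imposes an asymptotic quadratic constraint on the two martingale integrands. For a scalar state, continuous coefficients and a nonzero control coefficient at the terminal time, we deduce an exact criterion: the cost is coercive on this class of terminal states if and only if a new Riccati equation has a regular solution. This equation contains the \emph{maximum} of two terms, whereas partial information gives one of them and complete information gives their sum. The criterion is the same for every nonzero sensor gain. Under a sign condition it is also exact for a single Gaussian terminal state.

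\section{Introduction}

Backward stochastic linear-quadratic (BSLQ) control asks for the minimum of a quadratic cost subject to a linear backward stochastic differential equation (BSDE). Lim and Zhou \cite{LZ} solved the problem for nonnegative weights, and Sun and Wang \cite{SW} allowed random coefficients. With indefinite weights, the first question is whether the cost is bounded below at all. Sun, Wu and Xiong \cite{SWX} identified uniform convexity as the working condition and derived from it the solvability of a Riccati equation.

There are two usual ways to limit what the controller knows. Under \emph{partial information}, its filtration is fixed in advance. Wang, Wang and Yan \cite{WWY} treated the definite problem in which one of two Brownian motions is seen. Li, Yu and Yue \cite{LYY} solved the indefinite version under uniform convexity. Under \emph{partial observation}, the filtration is generated by a noisy measurement and depends on the control. The indefinite problem of this second kind is left for future work at the end of \cite{LYY}. Its well-posedness is the subject of the present paper.

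For forward systems with additive noise, the estimation error does not depend on the control, and this leads to a complete solution; see Sun and Xiong \cite{SX}. For forward-backward systems, Wang, Wu and Xiong \cite{WWX} and Meng, Shi and Tang \cite{MST} obtained maximum principles when the sensor measures the forward component. A measurement of the backward state is different in nature. That state anticipates future controls, which in turn respond to the measurement. The same circularity appears in the work of Svensson and Woodford \cite{SvW} on forward-looking economic indicators. In our setting it makes the state equation nonlinear, and the cost is no longer a quadratic form in the control. Thus uniform convexity has no obvious counterpart. We know of no earlier exact criterion for this problem.

Let $W_1$ be the hidden noise and $W_2$ the sensor noise, with integrands $Z_1,Z_2$, and let $H\ne0$ be the sensor gain. We use bounded controls and the terminal states \eqref{terminal}, which involve $W_1$ at finitely many dates. The contributions are as follows.

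(1) In any dimension, weighted averages of the quadratic expression $Z_2HZ_1$ are of lower order than the energy of $(Z_1,Z_2)$, uniformly over the controls (Theorem \ref{thm:constraint}). This gives a sufficient condition for coercivity that contains a free multiplier (Corollary \ref{cor:suff}).

(2) For a scalar state, with continuous coefficients and $B(T)\neq0$, coercivity on the whole class of terminal states is equivalent to regular solvability of the Riccati equation \eqref{riccati} (Theorem \ref{thm:main}). In the notation of Section \ref{sec2}, put $q_i=(C_iP+S_i)^2/(N_i+P)$. The noises then enter the Riccati equation as follows:
\[
\begin{array}{c|c|c}
\text{partial information}&\text{partial observation}&\text{complete information}\\ \hline
q_2&\max\{q_1,q_2\}&q_1+q_2 .
\end{array}
\]
Informally, a controller working at large amplitude can exploit either noise at each instant, but not both.

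(3) Under the sign condition (H4), the same criterion is exact for the single terminal state $aW_1(T)$. Example \ref{ex1} shows that the three thresholds can be distinct. An arbitrarily weak sensor can therefore give the value $-\infty$ to a problem that is uniformly convex in the sense of \cite{LYY}. On the other hand, the value can stay bounded below as the sensor becomes arbitrarily accurate, although the complete information value is $-\infty$.

Several ingredients have earlier sources. The relation between a martingale integrand and the linearized BSDE is classical \cite{EPQ,MZ}; we give a direct proof that needs no smoothness of the data. Adding a harmless term to an indefinite cost is in the spirit of Yu's equivalent cost functionals \cite{Yu}. Scalar Riccati equations with an optimization over a cone were studied by Hu and Zhou \cite{HZ} for constrained controls. Here no constraint is imposed, and the cone $\{z_1z_2=0\}$ is produced by the observation. Finally, our construction reduces an estimation error exponentially by feedback, as in the coding scheme of Schalkwijk and Kailath \cite{SK}.

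Section \ref{sec2} formulates the problem and solves the state equation. Section \ref{sec3} proves the constraint, the sufficiency of the Riccati condition, and its necessity. Section \ref{sec4} states what remains open.

\section{Problem Formulation}\label{sec2}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $|\cdot|$ for the Euclidean or Frobenius norm. The letter $K$ denotes a constant that may change from line to line, and time arguments are often omitted.

Let $\PP$ be Wiener measure on $C([0,T];\R^2)$, with coordinates $(W_1,y)$. Let $\mathbb F=\{\mathcal F_t\}$ be their augmented filtration and $\mathbb G=\{\mathcal G_t\}$ that of $y$. The admissible set $\mathcal U_{ad}$ consists of all bounded $\mathbb G$-progressively measurable $\R^m$-valued processes. No common bound is imposed. Thus a control is a bounded causal feedback of the observation $y$. The state equation is
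\begin{equation}\label{state}
\begin{cases}
\dd Y=(AY+Bu+C_1Z_1+C_2Z_2)\,\dd t+Z_1\,\dd W_1+Z_2\,(\dd y-HY\dd t),\\
Y(T)=\xi .
\end{cases}
\end{equation}

\noindent{\bf Hypothesis (H1)}\ The functions $A,C_1,C_2:[0,T]\to\R^{n\times n}$ and $B:[0,T]\to\R^{n\times m}$ are bounded and measurable, and $H\in\R^{1\times n}$ is constant.

\medskip
Given dates $\mathcal D=\{0=t_0<\dots<t_d=T\}$, let $\mathcal X_{\mathcal D}$ be the set of terminal states
\begin{equation}\label{terminal}
\xi=aW_1(T)+g\big(W_1(t_1),\dots,W_1(t_d),\,y(\cdot)\big),
\end{equation}
where $a\in\R^n$ and $g$ is bounded and Borel. Put $\mathcal X=\bigcup_{\mathcal D}\mathcal X_{\mathcal D}$. For $u=0$ and $g=0$, equation \eqref{state} is solved by $(Y^a,\rho_a,0)$, where
\[
Y^a=\rho_aW_1+\phi_a,\qquad \dot\rho_a=A\rho_a,\quad \dot\phi_a=A\phi_a+C_1\rho_a,\quad \rho_a(T)=a,\quad\phi_a(T)=0 .
\]
A \emph{solution} of \eqref{state} is a progressively measurable triple such that $Y$ is continuous, $Y-Y^a$ is bounded, and $Z=(Z_1,Z_2)$ satisfies $\int_0^T|Z|^2\dd t<\infty$ a.s.

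For a bounded progressive process $\vartheta$, let $\mathbb Q^\vartheta$ have as its $\PP$-density the stochastic exponential of $\int H(Y^a+\vartheta)\dd y$. This is a probability equivalent to $\PP$, since the integrand is bounded conditionally on $W_1$. Under $\mathbb Q^\vartheta$, the processes $W_1$ and $W_2^\vartheta=y-\int H(Y^a+\vartheta)\dd t$ form an $\mathbb F$-Brownian motion with the predictable representation property. Hence the following standard result applies under each $\mathbb Q^\vartheta$; see \cite{BDHPS,EPQ}.

\begin{Lemma}\label{lem:std}
Let $\alpha,\gamma_1,\gamma_2$ be bounded progressive matrix processes. If $U(T)$ and $\int_0^T|h|\dd t$ are square integrable, then
\[
\dd U=(\alpha U+\gamma_1V_1+\gamma_2V_2+h)\dd t+V_1\dd W_1+V_2\dd W_2^\vartheta
\]
has a unique solution with $\sup_t|U|$ square integrable. Moreover,
\[
\E\Big[\sup_{r\ge t}|U(r)|^2+\int_t^T|V|^2\dd r\,\Big|\,\mathcal F_t\Big]
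\le K\,\E\Big[|U(T)|^2+\Big(\int_t^T|h|\dd r\Big)^2\,\Big|\,\mathcal F_t\Big],
\]
where $K$ depends only on $T$ and the bounds of $\alpha,\gamma_1,\gamma_2$.
\end{Lemma}

Every admissible feedback determines exactly one closed-loop state.

\begin{Lemma}\label{lem:state}
Under (H1), equation \eqref{state} has a unique solution for all $\xi\in\mathcal X$ and $u\in\mathcal U_{ad}$.
\end{Lemma}

\begin{proof}
For bounded continuous adapted $\vartheta$, let $(U,V)$ solve
\[
\dd U=(AU+Bu+C_1V_1+C_2V_2)\dd t+V_1\dd W_1+V_2\dd W_2^\vartheta,\qquad U(T)=g .
\]
Solutions of \eqref{state} correspond to fixed points of $\vartheta\mapsto U$, through $Y=Y^a+U$. By Lemma \ref{lem:std}, $|U|\le K_1$ with $K_1$ independent of $\vartheta$.

Let $|\vartheta|,|\vartheta'|\le K_1$, and let $(U',V')$ correspond to $\vartheta'$. Under $\mathbb Q^\vartheta$, this pair solves the same equation with $C_2$ replaced by $C_2+H(\vartheta-\vartheta')I$. Hence the conditional expectation of $\int_t^T|V'|^2\dd r$ given $\mathcal F_t$ is at most $K$. The difference $U-U'$ has zero terminal value and source $-V_2'H(\vartheta-\vartheta')$. Lemma \ref{lem:std} and the Cauchy--Schwarz inequality give
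\[
|U(t)-U'(t)|^2\le K\int_t^T\Big\|\sup_{s\ge r}|\vartheta(s)-\vartheta'(s)|\Big\|_\infty^2\dd r .
\]
Some iterate of the map is therefore a contraction in the supremum norm.
\end{proof}

For this solution we write $\PP^u=\mathbb Q^{Y-Y^a}$ and $W_2=W_2^{Y-Y^a}$, suppressing $\xi$. Under $\PP^u$, the pair $(W_1,W_2)$ is a Brownian motion, the state obeys the linear BSDE of \cite{LYY}, and
\[
\dd y=HY\dd t+\dd W_2 .
\]
Let $\E^u$ be the corresponding expectation and $\|h\|^2=\E^u\int_0^T|h|^2\dd t$. By Lemma \ref{lem:std},
\begin{equation}\label{K0}
\E^u\sup_t|Y|^2+\|Z\|^2\le K_0\big(\E^u|\xi|^2+\|u\|^2\big),
\end{equation}
with $K_0$ independent of $H,\xi,u$. The cost functional is
\[
J(\xi;u)=\langle GY(0),Y(0)\rangle+\E^u\int_0^Tf(t,Y,Z_1,Z_2,u)\,\dd t,
\]
where
\[
f(t,x,z_1,z_2,v)=\langle Qx,x\rangle+2\langle S_3x,v\rangle+\langle Rv,v\rangle+\sum_{i=1}^2\big(2\langle S_ix,z_i\rangle+\langle N_iz_i,z_i\rangle\big).
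\]

\noindent{\bf Hypothesis (H2)}\ $G\in\mathbb S^n$. The weights $Q,N_1,N_2,R,S_1,S_2,S_3$ are deterministic, bounded and measurable, and the first four are symmetric.

\medskip
\noindent{\bf Problem (BSLQ-O)}\ For $\xi\in\mathcal X$, minimize $J(\xi;u)$ over $\mathcal U_{ad}$. The infimum is denoted by $V(\xi)$.

\medskip
We call the problem \emph{coercive on} $\mathcal X'\subset\mathcal X$ if there is $\delta>0$ such that
\[
\inf_{u\in\mathcal U_{ad}}\big\{J(\xi;u)-\delta\|u\|^2\big\}>-\infty\qquad\text{for every }\xi\in\mathcal X'.
\]
If $H=0$, then $y=W_2$ and we recover the partial information problem of \cite{LYY}. In that case scaling and density show that coercivity is the uniform convexity assumed there. The exact criterion for $H\ne0$ will be proved under the next hypothesis.

\medskip
\noindent{\bf Hypothesis (H3)}\ $n=1$, $H\neq0$, all coefficients and weights are continuous, and $B(T)\ne0$.

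\medskip
The following example shows what is at stake.

\begin{Example}\label{ex1}
Let $n=m=1$, $H>0$, $\xi=W_1(T)$, and
\[
\dd Y=(u+2Z_1-Z_2)\dd t+Z_1\dd W_1+Z_2\dd W_2,\qquad J=-\gamma Y(0)^2+\|u\|^2 .
\]
Put $\gamma(c)=c/(e^{cT}-1)$, a decreasing function of $c>0$. With zero terminal state, $Y(0)=-\E\int_0^T\mathcal Eu\,\dd t$, where $\mathcal E$ is the stochastic exponential of $-2W_1+W_2$. By the Cauchy--Schwarz inequality, the cost is uniformly convex under complete information exactly when $\gamma<\gamma(5)$. If only $W_2$ is seen, the condition is $\gamma<\gamma(1)$. We show in Section \ref{sec3.4} that, for every $H>0$,
\[
V(\xi)>-\infty\ \text{ if }\gamma<\gamma(4),\qquad V(\xi)=-\infty\ \text{ if }\gamma>\gamma(4).
\]
\end{Example}

\section{Main Results}\label{sec3}

\subsection{A constraint on the martingale integrands}

In this subsection $n$ is arbitrary. Fix $\xi\in\mathcal X_{\mathcal D}$ and $u\in\mathcal U_{ad}$, and work under $\PP^u$. Define
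\begin{equation}\label{Lambda}
\dd\Lambda=-\Lambda\big[(A-Z_2H)\dd t+C_1\dd W_1+C_2\dd W_2\big],\qquad\Lambda(0)=I .
\end{equation}
Its inverse satisfies
\begin{equation}\label{Lambdainv}
\dd\Lambda^{-1}=\big[(A-Z_2H+C_1^2+C_2^2)\dd t+C_1\dd W_1+C_2\dd W_2\big]\Lambda^{-1}.
\end{equation}
Lemma \ref{lem:std}, applied to $Y-Y^a$, gives
\begin{equation}\label{bmo}
\E^u\Big[\int_t^T|Z|^2\dd r\,\Big|\,\mathcal F_t\Big]\le K,\qquad t\in[0,T],
\end{equation}
with $K$ depending on $\xi$ and $u$. The energy inequality for BMO martingales \cite{Kaz} then yields $\E^u(\int_0^T|Z|^2\dd t)^k\le k!K^k$ for all $k$. Hence $\int_0^T|Z|\dd t$ has all exponential moments. After multiplication by $\exp(-|H|\int_0^t|Z_2|\dd r)$, the processes $\Lambda$ and $\Lambda^{-1}$ obey the usual moment estimates for linear equations. By H\"older's inequality, $\sup_t|\Lambda|$ and $\sup_t|\Lambda^{-1}|$ have all moments.

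\begin{Lemma}\label{lem:mart}
Let (H1) hold and $t_{i-1}<b<t_i$. On $[t_{i-1},b]$, the process $\Lambda Z_1$ agrees $\dd t\otimes\dd\PP^u$-a.e.\ with a continuous martingale having all moments.
\end{Lemma}

\begin{proof}
Fix $s\in[t_{i-1},t_i)$ and a bounded measurable real function $h$ that vanishes outside $[s,t_i]$ and has integral zero. For $0<\varepsilon\le1$, compose $(Y,Z)$ with the shift
\[
(W_1,y)\longmapsto\Big(W_1+\varepsilon\int_0^\cdot h\,\dd r,\ y\Big),
\]
and call the result $(Y^\varepsilon,Z^\varepsilon)$. This is legitimate by the Cameron--Martin theorem. The shift changes neither $u$ nor $\xi$ nor the path up to time $s$. Therefore $\Delta=Y^\varepsilon-Y$ satisfies $\Delta(s)=\Delta(T)=0$. It is also bounded uniformly in $\varepsilon$. From \eqref{state},
\[
\dd Y^\varepsilon=\big[AY^\varepsilon+Bu+(C_1+\varepsilon hI)Z_1^\varepsilon+(C_2-(H\Delta)I)Z_2^\varepsilon\big]\dd t+Z_1^\varepsilon\dd W_1+Z_2^\varepsilon\dd W_2 .
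\]
Lemma \ref{lem:std}, applied to $Y^\varepsilon-Y^a$, shows that $Z^\varepsilon$ satisfies \eqref{bmo} uniformly in $\varepsilon$. Define $\Lambda^\varepsilon$ by \eqref{Lambda} with $Z_2^\varepsilon$ in place of $Z_2$. The moment bounds above hold uniformly for $\Lambda^\varepsilon$ and its inverse.

Write $\Delta_j=Z_j^\varepsilon-Z_j$. Then
\[
\dd\Delta=\big[(A-Z_2^\varepsilon H)\Delta+C_1\Delta_1+C_2\Delta_2+\varepsilon hZ_1^\varepsilon\big]\dd t+\Delta_1\dd W_1+\Delta_2\dd W_2,
\]
and It\^o's formula gives
\begin{equation}\label{shift}
\Lambda^\varepsilon(t)\Delta(t)=-\varepsilon\,\E^u\Big[\int_t^Th\Lambda^\varepsilon Z_1^\varepsilon\dd r\,\Big|\,\mathcal F_t\Big].
\end{equation}
Thus $\Delta(t)\to0$ in probability as $\varepsilon\to0$, and $\|\Delta\|\to0$ by boundedness. Applying It\^o's formula to $|\Delta|^2$, we find
\[
\|Z^\varepsilon-Z\|^2\le K\|\Delta\|\,(1+\|Z\|+\|Z^\varepsilon\|)\longrightarrow0 .
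\]
Since $\dd(\Lambda^\varepsilon\Lambda^{-1})=\Lambda^\varepsilon\Delta_2H\Lambda^{-1}\dd t$, also $\sup_t|\Lambda^\varepsilon-\Lambda|\to0$ in probability, and hence in $L^2$. Take $t=s$ in \eqref{shift}, divide by $\varepsilon$ and pass to the limit. This gives
\[
\E^u\Big[\int_s^{t_i}h\Lambda Z_1\dd r\,\Big|\,\mathcal F_s\Big]=0 .
\]
For $s<b$, choose $h=\tau^{-1}\one_{[s,s+\tau]}-(t_i-b)^{-1}\one_{[b,t_i]}$ and let $\tau\downarrow0$. Lebesgue's differentiation theorem in $L^1(\PP^u)$ shows that, for a.e.\ $s\in(t_{i-1},b)$,
\[
\Lambda(s)Z_1(s)=\E^u\Big[\frac1{t_i-b}\int_b^{t_i}\Lambda Z_1\dd r\,\Big|\,\mathcal F_s\Big].
\]
The random variable inside the brackets has all moments.
\end{proof}

The constants used so far depend on the control. The constant in the next theorem does not. For $H\ne0$ put $\widehat H=H/|H|$.

\begin{Theorem}\label{thm:constraint}
Let (H1) hold with $H\ne0$. Let $\lambda\in C^1([0,T];\R^n)$ vanish in a neighbourhood of $\mathcal D$, and let $\varepsilon>0$. There is a constant $K$, independent of $H$, such that
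\[
\Big|\E^u\int_0^T\langle\lambda,Z_2\rangle\,\widehat HZ_1\,\dd t\Big|\le\varepsilon\|Z\|^2+K|H|^{-2}
\qquad\text{for all }\xi\in\mathcal X_{\mathcal D},\ u\in\mathcal U_{ad}.
\]
\end{Theorem}

\begin{proof}
For $0<r<1$ we first construct a matrix process $\Theta$ such that
\begin{equation}\label{Theta}
\dd\Theta=\mathsf b\,\dd t-\Theta(C_1\dd W_1+C_2\dd W_2),\qquad|\Theta-I|<r,\qquad\|\mathsf b\|\le K_r .
\end{equation}
Put $X=\Theta-I$ and $\mathsf d=r^2-|X|^2$. Let $k$ bound $|\Theta C_1|^2+|\Theta C_2|^2$ on $\{|X|\le1\}$. Start from $X(0)=0$ and take $\mathsf b=-(k+1)X/\mathsf d$. Until $\mathsf d$ reaches zero, the drift of $-\log\mathsf d$ is at most
\[
-\frac{2(k+1)|X|^2}{\mathsf d^2}+\frac{k}{\mathsf d}+\frac{2k|X|^2}{\mathsf d^2}\le K_r-\frac{|X|^2}{\mathsf d^2}.
\]
Since $-\log\mathsf d\ge0$, localization shows that $\mathsf d$ stays positive and that $\|X/\mathsf d\|\le K_r$. This proves \eqref{Theta}, with $K_r$ independent of $H,\xi,u$.

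By \eqref{Lambdainv} and \eqref{Theta}, the row process $\mathsf v=\lambda^\top\Theta\Lambda^{-1}$ is absolutely continuous, with
\[
\dot{\mathsf v}=\big[\dot\lambda^\top\Theta+\lambda^\top\mathsf b+\lambda^\top\Theta(A-Z_2H)\big]\Lambda^{-1}.
\]
It vanishes near $\mathcal D$, and its supremum has all moments. Integrate by parts against the martingales of Lemma \ref{lem:mart}. We obtain $\E^u\int_0^T\dot{\mathsf v}\Lambda Z_1\dd t=0$, that is,
\[
\E^u\int_0^T\lambda^\top\Theta Z_2\,HZ_1\dd t=\E^u\int_0^T\big(\dot\lambda^\top\Theta+\lambda^\top\mathsf b+\lambda^\top\Theta A\big)Z_1\dd t .
\]
The quantity to be estimated is therefore at most $r\|\lambda\|_\infty\|Z\|^2+K_r|H|^{-1}\|Z\|$. Choose $r$ small and use Young's inequality.
\end{proof}

We may thus add a cross term between $Z_1$ and $Z_2$ to the cost before completing squares.

\begin{Corollary}\label{cor:suff}
Let (H1) and (H2) hold with $H\neq0$, and let $\lambda$ be as in Theorem \ref{thm:constraint}. Suppose that $\delta>0$, $P\in C^1([0,T];\mathbb S^n)$ and a measurable function $\omega\ge0$ satisfy $G+P(0)\ge0$, $K_0\int_0^T\omega\,\dd t\le\delta/2$, and
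\begin{equation}\label{ineq}
\begin{aligned}
&f(t,x,z_1,z_2,v)+\langle\dot Px,x\rangle+2\langle Px,Ax+Bv+C_1z_1+C_2z_2\rangle\\
&\qquad+\langle Pz_1,z_1\rangle+\langle Pz_2,z_2\rangle+2\langle\lambda,z_2\rangle\widehat Hz_1\ \ge\ 2\delta|v|^2-\omega(t)|x|^2
\end{aligned}
\end{equation}
for a.e.\ $t$ and all $x,z_1,z_2,v$. Then, with $K$ independent of $|H|$,
\begin{equation}\label{lower}
J(\xi;u)\ge\delta\|u\|^2-K\big(\E^u|\xi|^2+|H|^{-2}\big),\qquad\xi\in\mathcal X_{\mathcal D},\ u\in\mathcal U_{ad}.
\end{equation}
\end{Corollary}

\begin{proof}
It\^o's formula for $\langle PY,Y\rangle$, together with \eqref{ineq} and \eqref{K0}, gives
\[
J(\xi;u)+\E^u\langle P(T)\xi,\xi\rangle+2\E^u\int_0^T\langle\lambda,Z_2\rangle\widehat HZ_1\dd t
\ge2\delta\|u\|^2-\frac\delta2\big(\E^u|\xi|^2+\|u\|^2\big).
\]
Apply Theorem \ref{thm:constraint} with $\varepsilon=\delta/(4K_0)$, and use \eqref{K0} again.
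\end{proof}

Since $\E^u|\xi|^2\le2|a|^2T+2\|g\|_\infty^2$ for every $u$, the bound \eqref{lower} implies coercivity on $\mathcal X_{\mathcal D}$.

\subsection{The Riccati equation and its sufficiency}

From now on (H1)--(H3) are in force. Consider
\begin{equation}\label{riccati}
\begin{cases}
\displaystyle\dot P+2AP+Q-(B^\top P+S_3)^\top R^{-1}(B^\top P+S_3)-\max_{i=1,2}\frac{(C_iP+S_i)^2}{N_i+P}=0,\\[2mm]
P(t)\to+\infty\quad\text{as }t\uparrow T .
\end{cases}
\end{equation}
Suppose that $R>0$ on $[0,T]$. Near $T$, the substitution $\Gamma=1/P$ turns \eqref{riccati} into
\begin{equation}\label{gamma}
\dot\Gamma-2A\Gamma-Q\Gamma^2+(B^\top+S_3\Gamma)^\top R^{-1}(B^\top+S_3\Gamma)+\max_{i=1,2}\frac{\Gamma(C_i+S_i\Gamma)^2}{1+N_i\Gamma}=0,
\end{equation}
with $\Gamma(T)=0$. This equation is locally Lipschitz near $\Gamma=0$, and $\dot\Gamma(T)=-(BR^{-1}B^\top)(T)<0$. Hence \eqref{riccati} has a unique solution near $T$, and
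\begin{equation}\label{asym}
(T-t)\,(BR^{-1}B^\top P)(t)\to1\qquad\text{as }t\uparrow T .
\end{equation}
If $Q=0$ and only the term $i=2$ is kept, \eqref{gamma} is the scalar form of the equation in \cite{LYY}.

\medskip
\noindent{\bf Condition (R)}\ $R>0$ on $[0,T]$, and \eqref{riccati} has a \emph{regular} solution. This means a solution on $[0,T)$ with
\[
N_1+P>0,\qquad N_2+P>0,\qquad G+P(0)>0 .
\]

\begin{Theorem}\label{thm:suff}
Let (H1)--(H3) and (R) hold. There are $\delta>0$ and, for every $\mathcal D$, a constant $K$ such that \eqref{lower} holds. Neither constant depends on $H$, and $\delta$ does not depend on $\mathcal D$.
\end{Theorem}

\begin{proof}
Replace $R$ by $R-2\delta I$, and replace $\Gamma(T)=0$ by $\Gamma(T)=\delta$. Use continuous dependence for \eqref{gamma} near $T$ and for \eqref{riccati} on the rest of the interval. For small $\delta$ we obtain $P\in C^1([0,T])$ solving the modified equation, with $n_i:=N_i+P>0$ on $[0,T]$ and $G+P(0)>0$.

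Put $\mu_i=(C_iP+S_i)/\sqrt{n_i}$. For $|r|<1$,
\[
\min_{z_1,z_2}\Big\{\sum_{i=1}^2\big(n_iz_i^2+2(C_iP+S_i)xz_i\big)+2r\sqrt{n_1n_2}\,z_1z_2\Big\}=-\mathsf m(r)x^2,
\]
where
\[
\mathsf m(r)=\mu_1^2+\frac{(\mu_2-r\mu_1)^2}{1-r^2}=\mu_2^2+\frac{(\mu_1-r\mu_2)^2}{1-r^2}.
\]
Minimize also over $v$ and use the equation for $P$. It follows that \eqref{ineq} holds with
\[
\lambda=\widehat H\,r\sqrt{n_1n_2},\qquad\omega=\mathsf m(r)-\max\{\mu_1^2,\mu_2^2\}\ge0 .
\]
It remains to choose the function $r$.

Fix $0<\varepsilon<1$. Where $|\mu_2|\le|\mu_1|$, take $r=(1-\varepsilon)\mu_2/\mu_1$, with $0/0=0$. Elsewhere exchange the indices. In the first case
\[
\omega\le\frac{\varepsilon^2\mu_2^2}{1-(1-\varepsilon)^2}\le\varepsilon\mu_2^2,
\]
and the second case is symmetric. For small $\varepsilon$ we thus have $K_0\int_0^T\omega\,\dd t<\delta/2$.

Finally, approximate $\lambda$ almost everywhere by $C^1$ functions that vanish near $\mathcal D$ and are bounded in absolute value by $(1-\varepsilon/2)\sqrt{n_1n_2}$. By dominated convergence the strict inequality persists for the corresponding functions $\omega$. Corollary \ref{cor:suff} completes the proof.
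\end{proof}

\subsection{Necessity of the Riccati condition}

We first show that failure of the condition produces a complete information trajectory of negative cost with $Z_1Z_2=0$. We then reproduce large multiples of this trajectory with admissible controls. The argument has a \emph{general case} and a \emph{signed case}. In the signed case a number $a\neq0$ is given and the following holds.

\medskip
\noindent{\bf Hypothesis (H4)}\ $G\le0$, $Q\le0$, and there is $\varsigma\in\{-1,1\}$ such that on $[0,T]$
\[
\varsigma aC_1\le0,\qquad\varsigma aS_1\le0,\qquad\varsigma HC_2\ge0,\qquad\varsigma HS_2\ge0 .
\]

The first two requirements are met by the normalization $G=Q=0$ used in \cite{LYY,SWX}. In the general case we put $\varsigma=1$.

\subsubsection{Switching trajectories}

Let $T'<T$ be such that $B\ne0$ on $[T',T]$. Let $\theta,c_1,c_2$ be bounded measurable deterministic gains on $[0,T']$, with values in $\R^m,\R,\R$, and with $c_1c_2=0$. In the signed case we also require
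\begin{equation}\label{signs}
\varsigma ac_1\ge0,\qquad\varsigma Hc_2\le0 .
\end{equation}
For a Brownian motion $(W_1,W_2)$, solve forward
\begin{equation}\label{forward}
\dd\bar Y=(A\bar Y+B\bar u+C_1\bar Z_1+C_2\bar Z_2)\dd t+\bar Z_1\dd W_1+\bar Z_2\dd W_2,\qquad\bar Y(0)=\varsigma,
\end{equation}
with $(\bar u,\bar Z_1,\bar Z_2)=(\theta,c_1,c_2)\bar Y$ on $[0,T']$. On $(T',T]$ put
\begin{equation}\label{steer}
\bar Z=0,\qquad\bar u=b(t)\bar Y(T'),\qquad b(t)=-\frac{B^\top}{|B|^2}\,\frac{1+(T-t)A}{T-T'} .
\end{equation}
On that interval $\bar Y(t)=\bar Y(T')(T-t)/(T-T')$, so $\bar Y(T)=0$. We call this a \emph{switching trajectory}. Its cost is $j=G+\E\int_0^Tf(t,\bar Y,\bar Z_1,\bar Z_2,\bar u)\dd t$. On $[0,T']$ the second moment $w=\E\bar Y^2$ satisfies
\begin{equation}\label{moment}
\dot w=\big(2A+2B\theta+2C_1c_1+2C_2c_2+c_1^2+c_2^2\big)w,\qquad w(0)=1,
\end{equation}
and the expected running cost is $w\,f(t,1,c_1,c_2,\theta)$.

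\begin{Lemma}\label{lem:switch}
In either case, suppose that every switching trajectory has $j\ge0$. Then for every $\varepsilon>0$, Condition (R) holds with $R+\varepsilon I$ in place of $R$.
\end{Lemma}

\begin{proof}
We first check that $R\ge0$. Otherwise $\theta_0^\top R\theta_0<0$ on a compact subinterval of $[0,T)$, for some $\theta_0$. Take $T'$ beyond this interval. Put $\theta=\pm k\theta_0$ there, with rapidly alternating signs, and let all other gains vanish. Let $w_0$ solve \eqref{moment} with zero gains. As the frequency grows, $w\to w_0$ uniformly, and $j$ tends to a constant plus $k^2\int w_0\theta_0^\top R\theta_0\dd t$. This is negative for large $k$.

Let $f_\varepsilon$ and $j_\varepsilon$ be formed with $R_\varepsilon=R+\varepsilon I>0$. Since $\bar Y(T)=0$ and $|\bar Y(0)|=1$, the estimate \eqref{K0} applies and gives $\gamma>0$ such that
\begin{equation}\label{jeps}
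j_\varepsilon\ge\varepsilon\|\bar u\|^2\ge\gamma\big(1+\|\bar Z\|^2\big)
\end{equation}
for all switching trajectories.

Let $P$ solve \eqref{riccati} with $R_\varepsilon$. Let $\mathcal I\subset[0,T)$ be the largest interval with right endpoint $T$ on which $P$ exists and $N_i+P>0$. In the signed case we also require $P>0$ on $\mathcal I$. On $\mathcal I$ define
\[
\theta=-R_\varepsilon^{-1}(B^\top P+S_3),\qquad c_i=-\frac{C_iP+S_i}{N_i+P}
\]
for the first index $i$ attaining the maximum in \eqref{riccati}, and let the other $c$ vanish. In the signed case these gains satisfy \eqref{signs}. They give
\[
\frac{\dd}{\dd t}(Pw)=-w\,f_\varepsilon(t,1,c_1,c_2,\theta).
\]
By \eqref{asym}, $\dot w/w\le-3/(2(T-t))$ near $T$, so $w(T')=O((T-T')^{3/2})$. Both $P(T')w(T')$ and the cost of \eqref{steer} are $O(w(T')/(T-T'))$. They therefore vanish as $T'\uparrow T$.

Fix $t\in\mathcal I$. Use any permitted gains on $[0,t]$ and the gains above afterwards. Letting $T'\uparrow T$ in \eqref{jeps}, we obtain
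\begin{equation}\label{dp}
G+\int_0^tw\,f_\varepsilon(r,1,c_1,c_2,\theta)\dd r+w(t)P(t)\ge\gamma+\gamma\int_0^tw\,(c_1^2+c_2^2)\dd r .
\end{equation}
With zero gains this reads
\begin{equation}\label{Plow}
w_0(t)P(t)\ge\gamma-G-\int_0^tQw_0\,\dd r .
\end{equation}
Hence $P$ is bounded below on $\mathcal I$, by a positive constant in the signed case.

For $t>0$, take instead $c_i=\pm k$ on $[t-h/k^2,t]$, with a permitted sign, and zero gains before. Letting $k\to\infty$ in \eqref{dp} gives
\[
G+\int_0^tQw_0\,\dd r+w_0(t)\big[(e^h-1)(N_i(t)-\gamma)+e^hP(t)\big]\ge\gamma .
\]
Letting $h\to\infty$, we find $N_i(t)+P(t)\ge\gamma$.

Finally, $\dot P\ge-2AP-Q$ bounds $P$ above away from $T$. The solution can therefore be continued to $t=0$, and $\mathcal I=[0,T)$. At $t=0$, \eqref{Plow} gives $G+P(0)\ge\gamma$.
\end{proof}

\subsubsection{Construction of admissible controls}

\begin{Proposition}\label{prop:real}
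Suppose that some switching trajectory has $j<0$. In the signed case, $V(aW_1(T))=-\infty$. In the general case, $V(\xi)=-\infty$ for some $\xi=\zeta(y)\,g_0(W_1(T))$, where $\zeta$ is Borel with values in $\{-1,0,1\}$ and $g_0$ is bounded and Lipschitz.
\end{Proposition}

The state will be close to $F+\Psi\eta$, where $F$ and $\Psi$ are computed from the observation and $\eta$ is a hidden process. A filter gain $L$ contributes $L$ to $Z_2$ and changes $\log|\Psi|$ at rate $-L$. Hence a gain of order $\log M$ makes $Z_1$ of order $M$. To pass between phases of large $Z_1$ and phases of large $Z_2$, the controller resets $\Psi$ by a biased coin toss drawn from the observation.

\begin{proof}
Multiplying $(Y,Z,u,\xi)$ by $H$ multiplies the cost by $H^2$ and turns the sensor gain into $1$. It replaces $a$ by $Ha$, and in the signed case $\varsigma$ by $\varsigma\sgn H$. We may therefore assume $H=1$.

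Put $g_0(x)=ax$ in the signed case, and $g_0(x)=(-r)\vee(x\wedge r)$ in the general case. Let $\xi_0=g_0(W_1(T))$ and let $(\eta,\rho)$ solve
\[
\dd\eta=(A\eta+C_1\rho)\dd t+\rho\,\dd W_1,\qquad\eta(T)=\xi_0 .
\]
Explicitly, $\eta(t)=e^{-\int_t^TA}v(t,W_1(t))$ and $\rho(t)=e^{-\int_t^TA}v_x(t,W_1(t))$, where
\[
v(t,x)=\E\,g_0\Big(x-\int_t^TC_1\dd s+W_1(T)-W_1(t)\Big).
\]
In the signed case $\rho=\rho_*:=a\,e^{-\int_t^TA}$. In the general case $\rho$ is bounded uniformly in $r$, and it tends in $L^2$ to $\rho_*:=e^{-\int_t^TA}$ as $r\to\infty$.

\medskip
{\bf Step 1: A discretized trajectory.}

By \eqref{moment}, $j$ is continuous under bounded a.e.\ convergence of the gains. We may thus take the gains to be step functions satisfying the same constraints. In the general case we may also assume that they vanish on some $[0,s_0]$ with $s_0>0$. In the signed case put $s_0=0$.

Divide $[s_0,T']$ into cells $[s_k,s_{k+1}]$, $0\le k<N$, on which the gains are constant. A cell has \emph{type 1} if $c_1\ne0$ on it, and \emph{type 2} otherwise. Split each cell into consecutive intervals $I_k^0,I_k^1,I_k^2,I_k^3$ of positive length. Let $\pr$ be the projection of $\R$ onto $\varsigma[1/q,q]$, and put
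\[
\alpha_k=\theta\pr,\qquad
\beta_k=\begin{cases}c_1\pr/\rho_*(s_k)&\text{for type 1},\\ c_2\pr&\text{for type 2}.\end{cases}
\]
Redefine the trajectory \eqref{forward} on the $k$th cell by
\begin{equation}\label{target}
\bar u=\alpha_k(\bar Y(s_k)),\qquad
(\bar Z_1,\bar Z_2)=\one_{I_k^2}\,\beta_k(\bar Y(s_k))\times\begin{cases}(\rho,0)&\text{for type 1},\\(0,1)&\text{for type 2},\end{cases}
\end{equation}
and keep \eqref{steer}.

This is an Euler scheme with uniformly Lipschitz coefficients, and the original trajectory has the sign $\varsigma$ on $[0,T']$. Let $q,r\to\infty$, and let the mesh and the total length of the intervals $I_k^0,I_k^1,I_k^3$ tend to zero. Evaluated along the original trajectory, the coefficients \eqref{target} converge in $L^2$ to the original ones. By Gronwall's inequality the trajectories and their costs converge. We fix these choices so that the new cost $\bar\jmath$ is negative.

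The functions $\alpha_k,\beta_k$ are bounded and Lipschitz. For type 1, $\beta_k$ has constant sign and is bounded away from zero. In the signed case, $\beta_k>0$ for type 1 and $\beta_k\le0$ for type 2.

\medskip
{\bf Step 2: The control.}

Take a large amplitude $M$, a length $\tau<\min_k|I_k^0|$ and a large level $\ell$. We construct $\mathbb G$-adapted processes $u,L,\kappa,F,\Psi$ successively in time, with
\begin{equation}\label{filter}
\dd\nu=\dd y-F\dd t,\qquad
\dd F=(AF+Bu+C_2L)\dd t+L\,\dd\nu,\qquad
\dd\Psi=-L\Psi\dd t+\kappa\,\dd\nu .
\end{equation}
Start from $F(0)=\varsigma M$, with $\Psi(0)=1$ in the signed case and $\Psi(0)=0$ in the general case. Write $x_k=F(s_k)/M$ and put
\[
u=0\ \text{ on }[0,s_0],\qquad u=M\alpha_k(x_k)\ \text{ on the $k$th cell},\qquad u=b(t)F(T')\ \text{ on }(T',T].
\]
The processes $L$ and $\kappa$ vanish except where they are specified below. In particular, $F$ is deterministic on $[0,s_0]$. Define
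\[
E_M=\Big\{\Big|y(s_0)-\int_0^{s_0}F\dd t\Big|\le\sqrt M\Big\},
\]
which is the whole space in the signed case. On $E_M$, the following rules are applied in each cell until the controller \emph{quits}.

\smallskip
\emph{(i) Toss.} Define
\[
\psi=\begin{cases}
\sgn\beta_k&\text{for type 1},\\
0&\text{for type 2 in the general case},\\
\exp\big(M\beta_k(x_k)|I_k^2|\big)&\text{for type 2 in the signed case},
\end{cases}
\qquad\psi'=\psi+\sqrt M\big(\Psi(s_k)-\psi\big).
\]
Let $\Phi$ be the standard normal distribution function, and choose $z$ with $\Phi(-z)=M^{-1/2}$. On $[s_k,s_k+\tau)$ put
\[
\pi_k(t)=\Phi\Big(\frac{\nu(t)-\nu(s_k)-z\sqrt\tau}{\sqrt{s_k+\tau-t}}\Big).
\]
By It\^o's formula, $\dd\pi_k=\chi_k\dd\nu$ with $0\le\chi_k\le(s_k+\tau-t)^{-1/2}$. Take $\kappa=(\psi'-\psi)\chi_k$ on this interval. Then $\Psi=\psi+(\psi'-\psi)\pi_k$, since $\pi_k(s_k)=M^{-1/2}$. Under $\PP$, the increment of $\nu$ over this interval is conditionally Gaussian given $\mathcal G_{s_k}$. So $\pi_k$ converges a.s.\ to $0$ or $1$, and $\Psi$ ends at $\psi$ or $\psi'$ accordingly.

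\smallskip
\emph{(ii) Outcome $1$.} On $I_k^1$, use the constant $L$ that moves $\Psi$ from $\psi'$ to $\sgn\psi'$, with $L=0$ if $\psi'=0$. The controller then quits: $L=\kappa=0$ from that time on.

\smallskip
\emph{(iii) Outcome $0$, type 1.} On $I_k^1$, use the constant $L$ that moves $\Psi$ from $\psi$ to $M\beta_k(x_k)$. Keep $L=0$ on $I_k^2$. On $I_k^3$, use the constant $L$ that returns $\Psi$ to $\psi$.

\smallskip
\emph{(iv) Outcome $0$, type 2.} Put $L=M\beta_k(x_k)$ on $I_k^2$. At the end of the cell, $\Psi=0$ in the general case and $\Psi=1$ in the signed case.

\smallskip
One rule overrides all of these. If $|F|$ reaches $\ell$ before $T'$, then $L=\kappa=0$ from that time on. Call this event $O$.

With this rule $F$ is bounded, so $u\in\mathcal U_{ad}$. By \eqref{steer}, $F(T)=0$. Outside $O$, the values $\Psi(s_k)$ and $\Psi(T)$ lie in $\{-1,0,1\}$, and they equal $1$ in the signed case. In every toss that is carried out, either $\psi'=0$ or $1\le|\psi'|\le3\sqrt M$, and $\psi'\ge1$ in the signed case. The gains in (ii) and (iii) are therefore $O(\log M)$. In all situations,
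\begin{equation}\label{bounds}
|L|+|\Psi|\le KM,\qquad|u|\le KM\ \text{ on }[0,T'],\qquad\int_0^T|\kappa|\dd t\le K\sqrt{M\tau}.
\end{equation}
Here and below $K$ is independent of $M,\tau,\ell$. A constant $K_M$ may depend on $M$, but not on $\tau$ or $\ell$.

\medskip
{\bf Step 3: The state generated by this control.}

Let $\xi\in\mathcal X$ be any terminal state such that
\begin{equation}\label{match}
|\xi|\le|\xi_0|,\qquad\xi=\Psi(T)\xi_0\ \text{ on }E_M\setminus O .
\end{equation}
The constants below are uniform over such $\xi$. Let $(Y,Z)$ be the solution given by Lemma \ref{lem:state}, and put $e=Y-F$. Under $\PP^u$ we have $\dd\nu=e\,\dd t+\dd W_2$, and
\[
\dd e=\big[(A-L)e+C_1Z_1+C_2(Z_2-L)\big]\dd t+Z_1\dd W_1+(Z_2-L)\dd W_2,\qquad e(T)=\xi .
\]
Let $\eta^*=1$ in the general case and $\eta^*=1+\sup_t|W_1(t)|$ in the signed case. In both cases, each conditional moment of $\eta^*$ given $\mathcal F_{s_0}$ is a constant. By Lemma \ref{lem:std} and \eqref{bounds},
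\begin{equation}\label{crude}
|\eta|\le K\eta^*,\qquad|e|\le K_M\eta^* .
\end{equation}
The equation for $F$ and Chebyshev's inequality now give $\PP^u(O\mid\mathcal F_{s_0})\le K_M\ell^{-2}$.

Put
\[
D=e-\Psi\eta,\qquad D_1=Z_1-\Psi\rho,\qquad D_2=Z_2-L-\kappa\eta .
\]
It\^o's formula yields
\[
\dd D=\big[(A-L)D+C_1D_1+C_2D_2+\kappa\eta(C_2-e)\big]\dd t+D_1\dd W_1+D_2\dd W_2 .
\]
On $E_M$ we have $|D(T)|\le K_M\eta^*\one_O$. The time integral of the absolute value of the source is at most $K_M\sqrt\tau\,(\eta^*)^2$. Hence, on $E_M$,
\begin{equation}\label{Dcond}
\E^u\Big[\sup_{t\ge s_0}D^2+\int_{s_0}^T(D_1^2+D_2^2)\dd t\,\Big|\,\mathcal F_{s_0}\Big]\le K_M(\ell^{-1}+\tau).
\end{equation}
By \eqref{crude}, the drift of each $\pi_k$ under $\PP^u$ has total variation at most $K_M\sqrt\tau\,\eta^*$.

We now fix $\ell=\ell(M)$ large and $\tau=\tau(M)$ small, so that
\begin{itemize}
\item the right side of \eqref{Dcond} is at most $1$;
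\item $\PP^u(O)\le M^{-1}$;
\item the drift of each $\pi_k$ has total variation at most $M^{-1/2}\eta^*$.
\end{itemize}

Off $E_M$, which can occur only in the general case, $L=\kappa=\Psi=0$ and $\xi$ is bounded. There the left side of \eqref{Dcond} is at most $K$. In particular $|D(s_0)|\le K$ everywhere. In the general case $L=0$ and $D=e$ on $[0,s_0]$, so Lemma \ref{lem:std} gives $|e|\le K$ on that interval. Since
\[
y(s_0)-\int_0^{s_0}F\dd t=\int_0^{s_0}e\,\dd t+W_2(s_0),
\]
we obtain $\PP^u(E_M)\to1$ as $M\to\infty$. In both cases,
\begin{equation}\label{Dbound}
\E^u\sup_tD^2+\|D_1\|^2+\|D_2\|^2\le K .
\end{equation}

The martingale part of $\pi_k$ is bounded by $1+\eta^*$. Therefore outcome $1$ has probability at most $KM^{-1/2}$. By the Burkholder--Davis--Gundy inequality, $\E^u(\int\chi_k^2\dd t)^2\le K$. Since $|\psi'-\psi|\le2\sqrt M$, it follows that
\begin{equation}\label{kappabound}
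\|\kappa\eta\|^2\le KM .
\end{equation}
Let $\Omega_M$ be the part of $E_M\setminus O$ on which every toss has outcome $0$. We have shown that $\PP^u(\Omega_M)\to1$.

\medskip
{\bf Step 4: One terminal state for all amplitudes.}

Let $M$ run through the large powers of $4$, and write $u_M,\Psi_M,O_M$ for the objects above. In the signed case $\xi=\xi_0$ satisfies \eqref{match} for every $M$.

In the general case $\int_0^{s_0}F\dd t=cM$ with $c>0$, so the events $E_M$ are pairwise disjoint. Put
\[
\zeta=\sum_M\one_{E_M\setminus O_M}\Psi_M(T),\qquad\xi=\zeta\,\xi_0 .
\]
The variable $\zeta$ is $\mathcal G_T$-measurable with values in $\{-1,0,1\}$. Thus $\xi$ has the stated form and satisfies \eqref{match} for every $M$.

\medskip
{\bf Step 5: Convergence of the cost.}

For each $M$, drive the trajectory of Step 1 by the $\PP^{u_M}$-Brownian motion $(W_1,W_2)$. Its cost is $\bar\jmath$. All norms below are taken under $\PP^{u_M}$. By \eqref{Dbound} and \eqref{kappabound},
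\[
\|Z_1-\Psi\rho\|+\|Z_2-L\|=o(M).
\]
By \eqref{bounds}, the complement of $\Omega_M$ contributes $o(M)$ to the $L^2$ norms of $\Psi\rho$, $L$ and $\Psi(s_k)\eta(s_k)$. In particular, $Y(s_k)/M-x_k\to0$ in $L^2$ for $0\le k\le N$. Also $Y(0)/M\to\varsigma$.

On $\Omega_M$, we have $\Psi/M=\beta_k(x_k)$ on $I_k^2$ for type 1, and $L/M=\beta_k(x_k)$ on $I_k^2$ for type 2. Outside the respective intervals, $\Psi/M$ and $L/M$ tend to zero for a.e.\ $t$, uniformly on $\Omega_M$. Indeed, $|\Psi|\le3\sqrt M$ during a toss. During the two moves in (iii), $|L|\le K\log M$, and $|\Psi(t)|\le KM^{p(t)}$ with $p(t)<1$ at interior points.

We now argue by induction over the cells. The convergence $Y(s_0)/M-\bar Y(s_0)\to0$ in $L^2$ is already known. Suppose that $Y(s_k)/M-\bar Y(s_k)\to0$ in $L^2$. Since $\alpha_k,\beta_k$ are bounded and Lipschitz, comparison with \eqref{target} gives
\[
M^{-1}(u_M,Z_1,Z_2)-(\bar u,\bar Z_1,\bar Z_2)\longrightarrow0\quad\text{in $L^2$ on the $k$th cell}.
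\]
Both $Y/M$ and $\bar Y$ obey the linear dynamics in \eqref{forward}. Hence the supremum of their difference over the cell tends to zero in $L^2$, which completes the induction. The intervals $[0,s_0]$ and $[T',T]$ are handled in the same way. Consequently
\[
M^{-2}J(\xi;u_M)\longrightarrow\bar\jmath<0,
\]
and $V(\xi)=-\infty$.
\end{proof}

\subsection{The criterion}\label{sec3.4}

\begin{Theorem}\label{thm:main}
Let (H1)--(H3) hold.

(i) Problem (BSLQ-O) is coercive on $\mathcal X$ if and only if Condition (R) holds. In that case the bound \eqref{lower} is valid for every $\mathcal D$.

(ii) Suppose that for some $\varepsilon>0$, Condition (R) fails with $R+\varepsilon I$ in place of $R$. Then $V(\xi)=-\infty$ for some bounded $\xi\in\mathcal X_{\{0,T\}}$.

(iii) Let $a\ne0$ satisfy (H4). Then the problem is coercive on the single terminal state $aW_1(T)$ if and only if (R) holds. Under the assumption of (ii), $V(aW_1(T))=-\infty$.
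\end{Theorem}

\begin{proof}
Part (ii) and the last assertion of (iii) follow from Lemma \ref{lem:switch} and Proposition \ref{prop:real}. Sufficiency in (i) and (iii) is Theorem \ref{thm:suff}.

Conversely, suppose that the problem is coercive with constant $\delta$. Then the problem with weight $R-\delta I$ has a finite value at each of the terminal states concerned. Apply (ii), or the last assertion of (iii), to that problem with $\varepsilon=\delta$. This shows that (R) holds.
\end{proof}

We return to Example \ref{ex1}. There \eqref{riccati} reads $\dot P=P^2+4P$, so
\[
P(t)=\frac{4}{e^{4(T-t)}-1},
\]
and (R) means $\gamma<\gamma(4)$. Replacing $R=1$ by $1+\varepsilon$ multiplies $P$ by $1+\varepsilon$. Hypothesis (H4) holds with $a=1$ and $\varsigma=-1$. Theorem \ref{thm:main} therefore proves the assertion made in the example. For $\gamma(5)<\gamma<\gamma(4)$, the complete information value is $-\infty$, while \eqref{lower} bounds $V(\xi)$ below uniformly in $H\ge1$.

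The next example shows the role of the weight $N_1$, which has no effect on convexity under partial information.

\begin{Example}
Take the system of \cite[Example 2.1]{LYY}, with a free weight on $Z_1$:
\[
T=A=B=1,\quad C_i=S_i=0,\quad G=Q=N_2=-1,\quad R=5,\quad N_1=-k .
\]
If $H=0$ and $\xi=0$, then $Z_1=0$. So the uniform convexity verified in \cite{LYY} holds for every $k$. For $H\ne0$, equation \eqref{riccati} becomes $\dot P+2P-1-P^2/5=0$, with the increasing solution
\[
P(t)=5+2\sqrt5\,\coth\frac{2(1-t)}{\sqrt5}.
\]
Hypothesis (H4) holds for every $a\neq0$. Hence the problem is coercive on $aW_1(1)$ exactly when
\[
k<5+2\sqrt5\,\coth(2/\sqrt5)\approx11.27 .
\]
If $k$ exceeds this number, continuity of $P(0)$ in $R$ gives $V(aW_1(1))=-\infty$, however small $a\neq0$ and $H\neq0$ are.
\end{Example}

\section{Conclusions}\label{sec4}

We have determined when the scalar indefinite BSLQ problem with a noisy measurement of its state is coercive, under (H3), for bounded controls and the terminal states \eqref{terminal}. The answer is Condition (R). Its sufficiency comes from a constraint on $Z_2HZ_1$ that holds in every dimension. Its necessity comes from admissible feedbacks that exploit the hidden noise and the sensor noise in turn.

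Several questions are not settled here. For $n\ge2$ we have only the sufficient condition of Corollary \ref{cor:suff}. Without (H4), the terminal state that witnesses failure depends on the observation, and we do not claim that (R) is necessary for each individual $\xi$. We do not decide whether the value is finite in the boundary case, where (R) fails for $R$ but holds for every $R+\varepsilon I$. The proof of Theorem \ref{thm:constraint} uses both the boundedness of each control and the finiteness of the set of dates. Finally, we do not prove that the infimum is attained.

\end{document}
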